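# OPTIMAL CONVERGENCE RATES OF THE TIKHONOV REGULARIZATION FOR ILL-POSED MIXED VARIATIONAL INEQUALITIES WITH INVERSE-STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the operator method of regularization for mixed variational inequalities with an inverse-strongly monotone operator, under an adjoint source condition. The underlying Banach space has a duality mapping that is uniformly monotone of power $s\ge2$. Under the tangential cone condition, the known exponent $1/(3s)$ is raised to $1/(2s-1)$ for the errors in the operator and the right-hand side, and to $1/(2s)$ for the error in the functional. Without the cone condition, differentiability at the solution still gives a rate, which is determined by the Taylor remainder and needs no smallness of the source element. No method has a better worst-case order. This is proved for the first rate in every such space of dimension at least two, and for the second in $L^q$, $1<q<\infty$, with $s=\max\{2,q\}$. We also treat potential operators, an a posteriori parameter choice and finite-dimensional approximations, and give explicit examples.

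*Mathematics Subject Classification:* 47J20, 47J06, 65J20.

*Keywords:* Mixed variational inequality, inverse-strongly monotone operator, Tikhonov regularization, source condition, order optimality.

## 1. Introduction

Mixed variational inequalities give a common form to nonsmooth convex programs, constrained monotone equations and many equilibrium models (see [4], [8]). Their solutions need not depend continuously on the data, so one wants to know how accurately they can be recovered from perturbed data.

Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$. Let $A:X\to X^*$ be monotone and hemicontinuous, let $\varphi$ be proper, convex and lower semicontinuous, and let $f\in X^*$. The problem is to find $x_0\in X$ with

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X.\tag{1.1}$$

Its solution set $S_0$ is closed and convex, and is assumed to be nonempty. The indicator function of a closed convex set gives the classical variational inequality, and $\varphi=0$ gives the equation $A(x_0)=f$. If $A=F'$ with $F$ convex, then (1.1) is equivalent to

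$$\min_{x\in X}\{F(x)+\varphi(x)-\langle f,x\rangle\}.\tag{1.2}$$

The regularization method of Liskovets [10] determines $x_\alpha^\tau$ from

$$\langle A_h(x_\alpha^\tau)+\alpha U^s(x_\alpha^\tau-x_*)-f_\delta,x-x_\alpha^\tau\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\alpha^\tau)\ge0,\quad\forall x\in X.\tag{1.3}$$

Here $\alpha>0$, the element $x_*\in X$ is fixed, and $\tau=(h,\delta,\varepsilon)\neq0$ consists of nonnegative error levels. The duality mapping $U^s$, $s\ge2$, is defined by $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$. The operator $A_h$ is monotone and hemicontinuous, $\varphi_\varepsilon$ is convex and lower semicontinuous with the same domain as $\varphi$, and

$$\|A_h(x)-A(x)\|\le hg(\|x\|),\quad\|f_\delta-f\|\le\delta,\quad|\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon g(\|x\|).\tag{1.4}$$

The last inequality is required on $\operatorname{dom}\varphi$, and $g(t)=g_0+g_1t^{s-1}$ with $g_0\ge1$, $g_1\ge0$. We assume throughout that

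$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_s\|x-y\|^s,\quad m_s>0.\tag{1.5}$$

This holds in $L^q$, $1<q<\infty$, with $s=\max\{2,q\}$. Problem (1.3) has exactly one solution (see [10], and [1] for the general theory). The element to be approximated is the $x_*$-minimum norm solution, that is, the unique point of $S_0$ nearest to $x_*$.

An operator $G$ is inverse-strongly monotone if, for some $m_A>0$,

$$\langle G(x)-G(y),x-y\rangle\ge m_A\|G(x)-G(y)\|^2,\quad\forall x,y\in X.\tag{1.6}$$

Thuy [14, Theorem 2.1] assumed that the operators $A_h$ satisfy (1.6), the tangential cone condition of [6] and an adjoint source condition:

$$\begin{gathered}\|A_h(x)-A_h(x_0)-A_h'(x_0)(x-x_0)\|\le\tilde\tau\|A_h(x)-A_h(x_0)\|,\\ A_h'(x_0)^*z_h=U^s(x_0-x_*),\quad\|z_h\|\le\varrho,\end{gathered}\tag{1.7}$$

for $x$ near $x_0$, uniformly in $h$. For $\alpha\sim(h+\delta+\varepsilon)^\eta$, that theorem bounds the error by $O((h+\delta+\varepsilon)^{\mu_1})$, where

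$$\mu_1=\min\Big\{\frac{1-\eta}{s},\frac{\eta}{2s}\Big\}\le\frac1{3s}.$$

Related estimates are in [2], [3], [11] and [15].

Better rates have since been found for special cases in which only $f$ is perturbed. For equations in Hilbert spaces, Hofmann, Kaltenbacher and Resmerita [7] obtained rates up to $O(\delta^{1/3})$ from variational source conditions. Grasmair and Hildrum [5, Theorem 2.7] extended this to equations in Banach spaces, and their rates include $O(\delta^{1/(2s-1)})$. Closest to our setting, Plato and Hofmann [12, Theorem 4.6 and Corollary 4.8] obtained $O(\delta^{1/3})$ for classical variational inequalities in Hilbert spaces. They assume an inverse-strongly monotone operator with an $L$-Lipschitz derivative, and an adjoint source condition with $\varrho L<2$.

Two questions are left by these works. What is the best possible rate when $A$, $f$ and $\varphi$ are all perturbed? What happens when neither a cone condition nor a smallness condition holds?

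We answer both. Under the hypotheses of [14] and with a suitable $\alpha$, we prove

$$\|x_\alpha^\tau-x_0\|=O\big((h+\delta)^{1/(2s-1)}+\varepsilon^{1/(2s)}\big).\tag{1.8}$$

This is a special case of Theorem 2.1, which keeps inverse-strong monotonicity and the source condition but allows an arbitrary Taylor remainder. In particular, it removes the restriction $\varrho L<2$ from [12]. Theorem 2.2 gives matching worst-case lower bounds for all methods: for (1.8) whenever $\dim X\ge2$, and for general remainders in a class of spaces containing $L^q$ with $s=\max\{2,q\}$. We then consider problem (1.2), an a posteriori choice of $\alpha$, and finite-dimensional approximations. Section 3 shows that the exponents in (1.8) are sharp for method (1.3) even on one fixed problem, and that inverse-strong monotonicity cannot be weakened to monotonicity.

We write $t_+=\max\{t,0\}$, and $a\sim b$ if $a/b$ stays between two positive constants.

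## 2. Main result

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\omega(0)=0$. The case $\omega\equiv0$ is allowed. Put

$$\begin{aligned}T(e)&=\max\{t\in[0,e]:\ \omega(t)\le e^{s-1}\},\quad e>0,\\ E=E(\tau)&=\min\{e>0:\ e^{2s-2}T(e)\ge h+\delta,\ \ e^{2s-1}T(e)\ge\varepsilon\}.\end{aligned}\tag{2.1}$$

The function $T$ is positive, nondecreasing and right-continuous. Hence the minimum exists, and $E(\tau)\to0$ as $\tau\to0$.

**Theorem 2.1.** *Let (1.4) and (1.5) hold, let $x_0\in S_0$, and let either $G=A$ or $G=A_h$. Suppose that there are constants $r,m_A,\varrho>0$, $\tilde\tau\ge0$ and a function $\omega$ as above, all independent of $\tau$, with the following property. For every small $h$ there are a bounded linear operator $B:X\to X^*$ and an element $z\in X$ such that, for $\|x-x_0\|\le r$,*

(i) $\langle G(x)-G(x_0),x-x_0\rangle\ge m_A\|G(x)-G(x_0)\|^2$;

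(ii) $\|G(x)-G(x_0)-B(x-x_0)\|\le\tilde\tau\|G(x)-G(x_0)\|+\omega(\|x-x_0\|)\|x-x_0\|$;

(iii) $B^*z=U^s(x_0-x_*)$ *and* $\|z\|\le\varrho$.

*Then $x_0$ is the $x_*$-minimum norm solution, and the choice $\alpha\sim E^{s-1}T(E)$ gives*

$$\|x_\alpha^\tau-x_0\|=O(E(\tau)),\quad\tau\to0.\tag{2.2}$$

*In particular, if $\omega(t)=O(t^{s-1})$ as $t\to0$, then (1.8) holds for $\alpha\sim(h+\delta)^{s/(2s-1)}+\varepsilon^{1/2}$.*

*Proof.* Put $\xi=U^s(x_0-x_*)$ and $D(x)=\langle G(x)-G(x_0),x-x_0\rangle$. Fix $R\ge\|x_0\|$.

First let $x=x_\alpha^\tau$ and $e=\|x-x_0\|$. Test (1.1) with $x$, test (1.3) with $x_0$, and add. By (1.4) and (1.5),

$$\langle A_h(x)-A(x_0),x-x_0\rangle+\alpha m_se^s\le\alpha\langle\xi,x_0-x\rangle+\delta e+2\varepsilon g(R+e).$$

For either choice of $G$, the first term differs from $D(x)$ by at most $hg(R+e)e$. Moreover, $g(R+e)\le g(R+1)\max\{1,e\}^{s-1}$. With $K=2g(R+1)$ we obtain

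$$\alpha m_se^s\le\alpha\langle\xi,x_0-x\rangle-D(x)+K\big[(h+\delta)e+\varepsilon+(h+\varepsilon)e^s\big].\tag{2.3}$$

Next we estimate the first two terms on the right for an arbitrary $x\ne x_0$, again writing $e=\|x-x_0\|$. We use (i) and (ii) at a point of the segment $[x_0,x]$ which may be much closer to $x_0$ than $x$ is. Let $0<t\le\min\{r,e\}$, and put

$$w=x_0+\frac te(x-x_0),\qquad\rho=\|G(w)-G(x_0)\|.$$

Monotonicity gives $\langle G(x)-G(w),x-x_0\rangle\ge0$. Hence, by (i),

$$D(x)\ge\langle G(w)-G(x_0),x-x_0\rangle=\frac etD(w)\ge\frac et\,m_A\rho^2.$$

By (ii) and (iii),

$$\langle\xi,x_0-x\rangle=\frac et\langle B(x_0-w),z\rangle\le\frac et\,\varrho(1+\tilde\tau)\rho+\varrho\,\omega(t)e.$$

Maximizing $\alpha\varrho(1+\tilde\tau)\rho-m_A\rho^2$ over $\rho$, we find for every $\alpha>0$ that

$$\alpha\langle\xi,x_0-x\rangle-D(x)\le\alpha e\,\Lambda(\alpha,t),\qquad\Lambda(\alpha,t)=\frac{\varrho^2(1+\tilde\tau)^2\alpha}{4m_At}+\varrho\,\omega(t).\tag{2.4}$$

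Now put $K_1=6K/m_s$ and

$$\begin{aligned}b(\alpha)&=\inf_{0<t\le r}\max\Big\{t,\ \big(6\Lambda(\alpha,t)/m_s\big)^{1/(s-1)}\Big\},\\ \sigma(\alpha)&=\max\Big\{\big(K_1(h+\delta)/\alpha\big)^{1/(s-1)},\ \big(K_1\varepsilon/\alpha\big)^{1/s}\Big\}.\end{aligned}\tag{2.5}$$

We claim that

$$\|x_\alpha^\tau-x_0\|\le\max\{b(\alpha),\sigma(\alpha)\}\quad\text{whenever }\sigma(\alpha)\le1.\tag{2.6}$$

Suppose that $e=\|x_\alpha^\tau-x_0\|$ exceeds both numbers. Since $e>b(\alpha)$, there is $t\le\min\{r,e\}$ with $e\Lambda(\alpha,t)\le m_se^s/6$. Since $e>\sigma(\alpha)$, each of $K(h+\delta)e/\alpha$ and $K\varepsilon/\alpha$ is at most $m_se^s/6$. Since $\sigma(\alpha)\le1$, we have $K(h+\varepsilon)/\alpha\le m_s/3$. Thus (2.3) and (2.4) give $m_se^s\le\frac56m_se^s$, a contradiction.

Let $\alpha\sim E^{s-1}T(E)$. By (2.1), $\sigma(\alpha)=O(E)$. For small $\tau$ we may take $t=T(E)\le E\le r$ in (2.5). Then $\Lambda(\alpha,t)=O(E^{s-1})$, so $b(\alpha)=O(E)$. This proves (2.2). If $\omega(t)=O(t^{s-1})$, then $T(e)\sim e$ as $e\to0$. Therefore $E\sim(h+\delta)^{1/(2s-1)}+\varepsilon^{1/(2s)}$ and $\alpha\sim E^s$, which gives (1.8).

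Finally, let $x\in S_0$, $x\ne x_0$. Adding the inequalities (1.1) for $x$ and $x_0$ gives $\langle A(x)-A(x_0),x-x_0\rangle\le0$, so $D(x)=O(h)$. Divide (2.4) by $\alpha$, and let $h$, then $\alpha$, then $t$ tend to zero. We get $\langle\xi,x_0-x\rangle\le0$, and hence

$$\|x_0-x_*\|^s\le\langle\xi,x-x_*\rangle\le\|x_0-x_*\|^{s-1}\|x-x_*\|.$$

So $x_0$ is the point of $S_0$ nearest to $x_*$. □

**Remarks.**

1. The hypotheses (1.6), (1.7) of [14] give (i)–(iii) with $G=A_h$ and $\omega\equiv0$, so they imply (1.8). In a Hilbert space with $s=2$, the rate $(h+\delta+\varepsilon)^{1/6}$ becomes $(h+\delta)^{1/3}+\varepsilon^{1/4}$.

2. If $A$ is Fréchet differentiable at the single point $x_0$, then (ii) holds with $G=A$, $B=A'(x_0)$, $\tilde\tau=0$ and some $\omega$. For $\omega(t)=Lt^\kappa$ with $L,\kappa>0$, we have $T(e)\sim e^a$, where $a=\max\{1,(s-1)/\kappa\}$. Thus
$$E\sim(h+\delta)^{1/(2s-2+a)}+\varepsilon^{1/(2s-1+a)}.\tag{2.7}$$
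For a Lipschitz derivative the exponents are $1/(3s-3)$ and $1/(3s-2)$. Both exceed $1/(3s)$, although no cone condition is assumed.

3. For $s=2$ and $\kappa=1$, (2.7) gives the rate $\delta^{1/3}$ of [12] for every value of $\varrho L$. The proof evaluates the operators only on $\operatorname{dom}\varphi$. It therefore also covers the setting of [12], where the operator conditions are imposed only on the constraint set.

4. The absorption of the source term by $D(x)$ is taken from [5], [7] and [12], and for $\omega\equiv0$ the proof is an adaptation of their arguments. The additional step is the free length $t$ in (2.4). Condition (1.7) and the restriction $\varrho L<2$ serve to control the remainder at $t=e$; a smaller $t$ makes them unnecessary.

We now show that (2.2) cannot be improved. Fix $x_*$, $m_A$, $\varrho$ and $\omega$. Call $\bar x$ a *regular point* of a continuously differentiable operator $A$ if $\|\bar x-x_*\|\le1$ and

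$$\|A'(x)-A'(\bar x)\|\le\omega(\|x-\bar x\|)\ \ \forall x\in X,\qquad A'(\bar x)^*z=U^s(\bar x-x_*)\ \text{ for some }\|z\|\le\varrho.$$

Let $\mathcal P$ be the class of problems $(A,f,\varphi)$ such that $A$ is continuously differentiable and satisfies (1.6), $\varphi$ is convex and Lipschitz, and some solution is a regular point of $A$. Theorem 2.1 applies with $G=A$, $\tilde\tau=0$, $r=1$ and $R=\|x_*\|+1$. So the regular solution is the $x_*$-minimum norm solution, and (2.6) shows that (2.2) is uniform on $\mathcal P$.

For general $\omega$ we need the power $s$ in (1.5) to be attained on the unit sphere. Precisely, we ask for unit vectors $p,v$ and a constant $M\ge1$ with

$$\langle U^s(p),v\rangle=0,\qquad\|U^s(p+tv)-U^s(p)\|\le Mt^{s-1}\quad\text{for small }t>0.\tag{2.8}$$

This holds in every $L^q$ space of dimension at least two, with $1<q<\infty$ and $s=\max\{2,q\}$. Indeed, let $p_1,p_2$ be unit vectors with disjoint supports. For $q\ge2$ take $p=p_1$ and $v=p_2$. For $q<2$ take $p=2^{-1/q}(p_1+p_2)$ and $v=2^{-1/q}(p_1-p_2)$, and note that $U^2(t_1p_1+t_2p_2)$ is a smooth function of $t_1,t_2>0$.

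**Theorem 2.2.** *Let (1.5) hold and $\dim X\ge2$. Assume that either*

(a) *$\omega(t)=O(t^{s-1})$ as $t\to0$, or*

(b) *condition (2.8) holds.*

*Then there is $c>0$ with the following property. For every sufficiently small $\tau$ and every map $\mathcal R$ from data to $X$, there are a problem in $\mathcal P$, with $x_*$-minimum norm solution $\bar x$, and data satisfying (1.4) such that*

$$\|\mathcal R(A_h,f_\delta,\varphi_\varepsilon)-\bar x\|\ge cE(\tau).$$

*Proof.* We use the classical two-point argument: two problems with distant solutions will admit the same data.

If (a) holds, put $M=N=1$. Otherwise take $M$ from (2.8) and put $N=M/m_s$. Then $N\ge1$, since (1.5) with $y=0$ gives $m_s\le1$. Fix

$$\lambda=\min\Big\{\frac1{10m_A},\frac1{4M^2N^2}\Big\},\qquad0<\mu\le\frac12\ \text{ with }\ (1+N)\mu^{s-1}\le\lambda\varrho.$$

Under (a), decrease $\mu$ so that $\mu e\le T(e)$ for all small $e$. Put $e=E(\tau)/2$, $\theta=e^{s-1}$ and $T=T(e)$, and let $\tau$ be so small that $MN\theta\le1$.

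We shall construct points $x_0$ and $x_1=x_0-\mu ev$ with $\|v\|=1$, and functionals $p^*,v^*$ with

$$\langle p^*,v\rangle=0,\qquad\langle v^*,v\rangle=1,\qquad\|v^*\|\le N.$$

We shall also construct a continuously differentiable operator $A$ satisfying (1.6), for which both points are regular and

$$A(x_0)=0,\qquad A(x_1)=-\beta p^*-\eta v^*,\qquad0\le\beta\le1,\quad0\le\eta\le\frac{\theta^2T}{2N}.\tag{2.9}$$

Write $u=\langle p^*,x-x_0\rangle$ and $y=\langle v^*,x-x_0\rangle$, so that $(u,y)=(0,-\mu e)$ at $x_1$. For $w\in X$ write $w_1=\langle p^*,w\rangle$ and $w_2=\langle v^*,w\rangle$. To obtain (1.6) it suffices to check

$$\|A'(x)w\|^2\le10\lambda\langle A'(x)w,w\rangle,\tag{2.10}$$

and then to integrate along segments and apply Jensen's inequality, as in [12, Proposition 4.3].

*Case 1: $\mu e\le2NT$.* This is always the case under (a). Take any unit vector $v$, put $v^*=U^s(v)$, and take a unit vector $p$ with $\langle v^*,p\rangle=0$. The functional $p^*=U^s(p)-\langle U^s(p),v\rangle v^*$ satisfies $\langle p^*,p\rangle=1$, $\langle p^*,v\rangle=0$ and $\|p^*\|\le2$. Put $x_1=x_*$, $x_0=x_*+\mu ev$ and

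$$A(x)=\lambda\theta\big[(\theta u+y)p^*+(\theta y-u)v^*\big].$$

The derivative $A'$ is constant, and

$$\langle A'w,w\rangle=\lambda\theta^2(w_1^2+w_2^2),\qquad\|A'w\|^2\le5\lambda^2\theta^2(1+\theta^2)(w_1^2+w_2^2).$$

This gives (2.10). The point $x_1$ is regular with $z=0$. For $x_0$ take

$$z=\frac{\mu^{s-1}}{\lambda(1+\theta^2)}(p+\theta v).$$

Then $\|z\|\le\varrho$ and $\langle A'w,z\rangle=\mu^{s-1}\theta w_2=\langle U^s(x_0-x_*),w\rangle$, so $x_0$ is regular. Finally, (2.9) holds with $\beta=\lambda\theta\mu e$ and $\eta=\lambda\theta^2\mu e\le2N\lambda\theta^2T$.

*Case 2: $\mu e>2NT$.* Now (2.8) is available. Also $T<e$, so $\omega(T)=\theta$ by continuity. With $p,v$ from (2.8), put

$$p^*=U^s(p),\qquad\gamma=\langle U^s(p+ev)-p^*,v\rangle,\qquad v^*=\gamma^{-1}\big(U^s(p+ev)-p^*\big).$$

By (1.5) and (2.8), $m_s\theta\le\gamma\le M\theta$ and $\|v^*\|\le N$. In particular $\gamma N\le1$. Put $x_1=x_*+\mu p$, $x_0=x_*+\mu(p+ev)$ and

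$$\chi(t)=\gamma\Big(1-\frac{\omega(|t|/N)}\theta\Big)_+,\qquad A(x)=\lambda\Big[\Big(u+\int_0^y\chi\,dt\Big)p^*+\Big(\int_0^y\chi^2dt\Big)v^*\Big].$$

Then $0\le\chi\le\chi(0)=\gamma$, $\chi(t)=0$ for $|t|\ge NT$, and

$$A'(x)w=\lambda\big[(w_1+\chi(y)w_2)p^*+\chi(y)^2w_2v^*\big].$$

With $\zeta=\chi(y)w_2$ we have

$$\langle A'(x)w,w\rangle=\lambda(w_1^2+w_1\zeta+\zeta^2)\ge\frac\lambda2(w_1^2+\zeta^2),\qquad\|A'(x)w\|\le\lambda(|w_1|+2|\zeta|),$$

and (2.10) follows.

Let $y_0=0$ and $y_1=-\mu e$. We claim that

$$|\chi(y)-\chi(y_i)|\le M\omega(\|x-x_i\|),\quad i=0,1.$$

For $i=0$ this follows from $|y|\le N\|x-x_0\|$ and $\gamma\le M\theta$. For $i=1$ we have $\chi(y_1)=0$. If $\chi(y)\ne0$, then $N\|x-x_1\|\ge|y+\mu e|>NT$, and so $\chi(y)\le M\omega(T)\le M\omega(\|x-x_1\|)$. This proves the claim. Consequently,

$$\|A'(x)-A'(x_i)\|\le\lambda(1+2\gamma N)|\chi(y)-\chi(y_i)|\le\omega(\|x-x_i\|).$$

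The element $z=\lambda^{-1}\mu^{s-1}(p-\langle v^*,p\rangle v)$ satisfies $\|z\|\le\varrho$, $\langle v^*,z\rangle=0$ and

$$A'(x_i)^*z=\mu^{s-1}\big(p^*+\chi(y_i)v^*\big)=U^s(x_i-x_*),\quad i=0,1.$$

So both points are regular. Lastly, (2.9) holds with $\beta\le\lambda\gamma NT\le1$ and $\eta\le\lambda\gamma^2NT\le\lambda M^2N\theta^2T$.

*Conclusion in both cases.* Define

$$\varphi_0(x)=|u|+\eta y_+,\qquad\varphi_1(x)=|u|+\eta(y+\mu e)_+.$$

Then $|\varphi_0-\varphi_1|\le\eta e$ on $X$, and

$$0\in\partial\varphi_0(x_0),\qquad\beta p^*\in\partial\varphi_0(x_1),\qquad\beta p^*+\eta v^*\in\partial\varphi_1(x_1).$$

By (2.9), the problem $(A,0,\varphi_0)$ belongs to $\mathcal P$ with regular solution $x_0$. Each of the problems

$$(A+\eta v^*,0,\varphi_0),\qquad(A,-\eta v^*,\varphi_0),\qquad(A,0,\varphi_1)$$

belongs to $\mathcal P$ with regular solution $x_1$.

Since $e<E(\tau)$, we have $h+\delta>\theta^2T$ or $\varepsilon>\theta^2Te$. Hence $h\ge N\eta$, or $\delta\ge N\eta$, or $\varepsilon\ge\eta e$. Accordingly, the data $(A,0,\varphi_0)$ satisfy (1.4) for the first, second or third of these problems. They also satisfy (1.4) for the problem $(A,0,\varphi_0)$ itself. The point $\mathcal R(A,0,\varphi_0)$ is at distance at least $\mu e/2=\mu E(\tau)/4$ from $x_0$ or from $x_1$. □

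Under (a), the operators in this proof are affine, and the exact and perturbed operators differ by a constant. They satisfy (1.6) and (1.7) with $\tilde\tau=0$. Thus (1.8) is the optimal worst-case order under the hypotheses of [14].

These operators have nonsymmetric derivatives. For problem (1.2) the derivative $A'(x_0)=F''(x_0)$ is symmetric, and then much less smoothness suffices for (1.8). The comparison point in the next proof is of the kind used for equations by Tautenhahn [13].

**Theorem 2.3.** *Let the conditions of Theorem 2.1 hold with $\tilde\tau=0$ and $B^*=B$. If $\alpha\to0$ and $(h+\delta+\varepsilon)/\alpha\to0$, then*

$$\|x_\alpha^\tau-x_0\|=O\big(\alpha^{1/s}+\omega(2\varrho\alpha)^{1/(s-1)}+\sigma(\alpha)\big).$$

*In particular, if $\omega(t)=O(t^{1-1/s})$, then (1.8) holds for $\alpha\sim(h+\delta)^{s/(2s-1)}+\varepsilon^{1/2}$.*

*Proof.* Let $x=x_\alpha^\tau$ and $e=\|x-x_0\|$. Taking $t=\sqrt\alpha$ in (2.5) shows that $b(\alpha)\to0$. By (2.6) we may assume $e\le r$, and also $2\varrho\alpha\le r$.

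Put $w=x_0-2\alpha z$. Since $Bz=\xi$, conditions (i) and (ii) give

$$\begin{gathered}\|G(x)-G(x_0)\|\le\sqrt{D(x)/m_A},\qquad\|G(w)-G(x_0)\|\le2\varrho\alpha/m_A,\\ \|G(w)-G(x_0)+2\alpha\xi\|\le2\varrho\alpha\,\omega(2\varrho\alpha).\end{gathered}$$

Expanding $\langle G(x)-G(w),x-x_0+2\alpha z\rangle\ge0$, we obtain

$$\begin{aligned}2\alpha\langle\xi,x_0-x\rangle&\le D(x)+2\varrho\alpha\sqrt{D(x)/m_A}+4\varrho^2\alpha^2/m_A+2\varrho\alpha\,\omega(2\varrho\alpha)e\\ &\le2D(x)+5\varrho^2\alpha^2/m_A+2\varrho\alpha\,\omega(2\varrho\alpha)e.\end{aligned}$$

Insert this in (2.3). Once $\sigma(\alpha)\le1$, it follows that

$$\frac23m_se^s\le\frac{5\varrho^2\alpha}{2m_A}+\frac{K\varepsilon}\alpha+\Big(\varrho\,\omega(2\varrho\alpha)+\frac{K(h+\delta)}\alpha\Big)e.$$

Young's inequality gives the first assertion, and the second follows by substitution. □

The choice of $\alpha$ in Theorem 2.1 depends on $\omega$, which is seldom known. Lepskii's balancing principle [9], applied to monotone equations in [7, Theorem 5], avoids this. Put $\alpha_j=2^jK_1(h+\delta+\varepsilon)$, and let $J$ be the first index $j\ge0$ with $\alpha_j\ge1$. Let $\hat\alpha$ be the largest $\alpha_j$, $0\le j\le J$, such that

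$$\|x_{\alpha_j}^\tau-x_{\alpha_i}^\tau\|\le2\sigma(\alpha_i)\quad\text{for all }0\le i\le j.$$

Besides the data and $\tau$, this rule uses only $s$, $m_s$, $g$ and a bound $R\ge\|x_0\|$.

**Theorem 2.4.** *Under the conditions of Theorem 2.1, $\|x_{\hat\alpha}^\tau-x_0\|=O(E(\tau))$.*

*Proof.* The function $b$ is positive, nondecreasing and independent of $\tau$, and it tends to zero at zero. The function $\sigma$ is decreasing, $\frac12\le\sigma(\alpha_0)\le1$, and $\sigma(\alpha_J)\to0$ as $\tau\to0$. So for small $\tau$ there is a largest index $k\le J$ with $b(\alpha_k)\le\sigma(\alpha_k)$, and $k<J$.

By (2.6), $\|x_{\alpha_i}^\tau-x_0\|\le\sigma(\alpha_i)$ for $i\le k$. Hence $\hat\alpha\ge\alpha_k$, and

$$\|x_{\hat\alpha}^\tau-x_0\|\le3\sigma(\alpha_k)\le6\sigma(\alpha_{k+1}).$$

Let $\alpha=E^{s-1}T(E)$. If $\alpha\le\alpha_{k+1}$, then $\sigma(\alpha_{k+1})\le\sigma(\alpha)$. Otherwise $\sigma(\alpha_{k+1})<b(\alpha_{k+1})\le b(\alpha)$. Both bounds are $O(E)$ by the proof of Theorem 2.1. □

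We turn to finite-dimensional approximations. Let $X_n\subset X$ be finite-dimensional subspaces with $\gamma_n=\operatorname{dist}(x_0,X_n)\to0$. Let $x_{\alpha,n}^\tau\in X_n$ solve (1.3) with the test elements restricted to $X_n$.

**Theorem 2.5.** *In addition to the conditions of Theorem 2.1, let $G$ satisfy (1.6), and let $\varphi_\varepsilon$ be Lipschitz on $X$ with a constant $C_0$ independent of $\varepsilon$. Put $E_n=E(h,\delta,\varepsilon+\gamma_n)$ and choose $\alpha\sim E_n^{s-1}T(E_n)$. Then, as $\tau\to0$ and $n\to\infty$,*

$$\|x_{\alpha,n}^\tau-x_0\|=O(E_n).$$

*For $\omega\equiv0$ this rate is $(h+\delta)^{1/(2s-1)}+(\varepsilon+\gamma_n)^{1/(2s)}$.*

*Proof.* Let $x=x_{\alpha,n}^\tau$ and $e=\|x-x_0\|$. Test the restricted inequality with a point of $X_n$ nearest to $x_0$. Replacing that point by $x_0$ changes the left-hand side by at most

$$\gamma_n\big(\|A_h(x)\|+\alpha\|x-x_*\|^{s-1}+\|f_\delta\|+C_0\big).$$

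By (1.4) and (1.6), $\|A_h(x)\|\le\|A(x_0)\|+e/m_A+hg(R+e)$. For $h,\delta,\alpha\le1$ the change is therefore at most $C\gamma_n(1+e^s)$, with $C$ independent of $\tau$, $\alpha$ and $n$. Thus (2.3) holds with $\varepsilon+\gamma_n$ in place of $\varepsilon$ and with a larger $K$. The derivation of (2.2) from (2.3) and (2.4) is unchanged. □

The corresponding exponent in [14, Theorem 2.4] is at most $1/(3s)$. The scheme there also replaces $x_*$ by its projection onto $X_n$, whereas we keep $x_*$.

## 3. Numerical examples

In Theorem 2.2 the problem varies with the error level. We now give two fixed problems in which one coordinate of $x_\alpha^\tau$ can be computed exactly.

**Example 3.1.** Let $X=\ell^s$, with elements $x=(u,y_1,y_2,\dots)$. The mapping $U^s$ acts on each coordinate by $t\mapsto|t|^{s-2}t$. Put $\theta_k=2^{-k(s-1)}$ and $c_k=k(k+1)$, so that $\sum_k1/c_k=1$ and $c_k\theta_k\le3/2$. The problem is defined as follows.

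- In the *linear case* let $\chi_k(t)=\theta_k$. In the *nonlinear case* let $\chi_k(t)=(\theta_k-|t|^\kappa/c_k)_+$, where $0<\kappa\le1$.

- The operator is
$$A(x)=\Big(u+\sum_k\int_0^{y_k}\chi_k\,dt,\ \ c_1\int_0^{y_1}\chi_1^2\,dt,\ \ c_2\int_0^{y_2}\chi_2^2\,dt,\ \dots\Big).$$

- The functional is $\varphi(x)=\sum_k\eta_k(y_k)_+$, where $\eta_k=c_k\int_0^{2^{-k}}\chi_k^2\,dt$.

- Finally, $f=0$ and $x_*=-(1,2^{-1},2^{-2},\dots)$.

Then $x_0=0$ is a solution, and

$$U^s(x_0-x_*)=(1,\theta_1,\theta_2,\dots)=A'(0)^*(1,0,0,\dots).$$

For $w=(w_0,w_1,\dots)$ put $\zeta_k=\chi_k(y_k)w_k$ and $Q=\sum_kc_k\zeta_k^2$. The Cauchy–Schwarz inequality gives $\sum_k|\zeta_k|\le\sqrt Q$. Bounding the norm of $X^*$ by the $\ell^1$ norm, we get

$$\langle A'(x)w,w\rangle=w_0^2+w_0\sum_k\zeta_k+Q\ge\frac{w_0^2+Q}2,\qquad\|A'(x)w\|\le|w_0|+\frac52\sqrt Q.$$

Hence (1.6) holds with $m_A=1/15$. In the linear case (1.7) holds with $\tilde\tau=0$. In the nonlinear case,

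$$\|A'(x)-A'(x')\|\le\sum_k(1+2c_k\theta_k)\frac{|y_k-y_k'|^\kappa}{c_k}\le4\|x-x'\|^\kappa.$$

So Theorem 2.1 gives the rate (2.7), with $a=1$ in the linear case and $a=(s-1)/\kappa$ in the nonlinear case.

Fix $n$, and let $e_n^*$ be the functional $x\mapsto y_n$. Make exactly one of the following perturbations:

- $A_h=A+\eta_ne_n^*$, with $h=\eta_n$;
- $f_\delta=-\eta_ne_n^*$, with $\delta=\eta_n$;
- replace $(y_n)_+$ in $\varphi$ by $(y_n+2^{-n})_+$, with $\varepsilon=2^{-n}\eta_n$.

Testing (1.3) along the coordinate $y_n$ gives

$$0\in c_n\int_0^{y_n}\chi_n^2\,dt+\alpha|y_n+2^{-n}|^{s-2}(y_n+2^{-n})+\eta_n\partial\psi(y_n),\tag{3.1}$$

where $\psi(t)=t+t_+$ for the first two perturbations and $\psi(t)=(t+2^{-n})_+$ for the third. In each case $1\in\partial\psi(-2^{-n})$. The right-hand side of (3.1) is strictly monotone, so its unique solution is $y_n=-2^{-n}$. Therefore

$$\|x_\alpha^\tau-x_0\|\ge r_n:=2^{-n}\quad\text{for every }\alpha>0.\tag{3.2}$$

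On the other hand, $\eta_n=c_nr_n^{2s-1}$ in the linear case, and $\eta_n\le c_n^{1+1/\kappa}r_n^{2s-2+a}$ in the nonlinear case. The table evaluates these formulas in the linear case with $s=2$.

| $n$ | $r_n$ | $\delta=\eta_n$ | $\varepsilon=r_n\eta_n$ | $\log r_n/\log\delta$ | $\log r_n/\log\varepsilon$ |
|---|---|---|---|---|---|
| 10 | $9.77\cdot10^{-4}$ | $1.02\cdot10^{-7}$ | $1.00\cdot10^{-10}$ | 0.431 | 0.301 |
| 20 | $9.54\cdot10^{-7}$ | $3.64\cdot10^{-16}$ | $3.47\cdot10^{-22}$ | 0.390 | 0.281 |
| 40 | $9.09\cdot10^{-13}$ | $1.23\cdot10^{-33}$ | $1.12\cdot10^{-45}$ | 0.366 | 0.268 |
| limit | 0 | 0 | 0 | $1/3$ | $1/4$ |

Table 3.1: lower bounds for the error, valid for all $\alpha$

**Example 3.2.** Let $X$ be the Hilbert space $\ell^2\times\ell^2$, let $s=2$, and let $(\eta_k)$ be any positive summable sequence. Put

$$A(u,y)=(y,-u),\quad f=0,\quad\varphi(u,y)=\|u\|+\sum_k\eta_k|y_k|,\quad x_*=\big(0,(2^{-k})_{k\ge1}\big).$$

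The operator $A$ is linear, monotone and invertible, and $S_0=\{0\}$. Conditions (ii) and (iii) hold with $B=A$, $\tilde\tau=0$ and $\omega\equiv0$, but (i) fails. Perturb only the right-hand side, taking $f_\delta=\eta_ne_n^*$ and $\delta=\eta_n$. Substitution in (1.3) shows that, for every $\alpha>0$, the regularized solution is

$$u=0,\qquad y_n=2^{-n},\qquad y_k=(2^{-k}-\eta_k/\alpha)_+\quad(k\ne n).$$

Its error is at least $2^{-n}$.

**Remarks.**

1. In Example 3.1 the factor $c_n$ grows only polynomially. By (3.2), the exponents of $h$, $\delta$ and $\varepsilon$ in (1.8), and in (2.7) for $0<\kappa\le1$, cannot be increased for method (1.3) in $\ell^s$. This is so for a fixed problem and for any choice of $\alpha$.

2. In Example 3.2 the numbers $\eta_n$ may decrease arbitrarily fast. Hence no convergence rate holds in general if condition (i) is omitted from Theorem 2.1.

## References

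[1] Ya. Alber and I. Ryazantseva, *Nonlinear Ill-posed Problems of Monotone Type*, Springer, 2006.

[2] Ng. Buong, *Convergence rates in regularization for ill-posed variational inequalities*, CUBO, **7** No. 3 (2005), 87-94.

[3] Ng. Buong and Ng. T. T. Thuy, *On regularization parameter choice and convergence rates in regularization for ill-posed mixed variational inequalities*, Int. J. Contemp. Math. Sci. (2008), 181-198.

[4] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[5] M. Grasmair and F. Hildrum, *Subgradient-based Lavrentiev regularisation of monotone ill-posed problems*, arXiv:2005.08917 (2020).

[6] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., **72** (1995), 21-37.

[7] B. Hofmann, B. Kaltenbacher and E. Resmerita, *Lavrentiev's regularization method in Hilbert spaces revisited*, Inverse Probl. Imaging, **10** (2016), 741-764.

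[8] I. V. Konnov and E. O. Volotskaya, *Mixed variational inequalities and economic equilibrium problems*, J. Appl. Math., **2** No. 6 (2002), 289-314.

[9] O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., **35** (1990), 454-466.

[10] O. A. Liskovets, *Regularization for ill-posed mixed variational inequalities*, Soviet Math. Dokl., **43** (1991), 384-387.

[11] F. Liu and M. Z. Nashed, *Regularization of nonlinear ill-posed variational inequalities and convergence rates*, Set-Valued Anal., **6** (1998), 313-344.

[12] R. Plato and B. Hofmann, *Convergence rates of a penalized variational inequality method for nonlinear monotone ill-posed equations in Hilbert spaces*, arXiv:1806.00743 (2018).

[13] U. Tautenhahn, *On the method of Lavrentiev regularization for nonlinear ill-posed problems*, Inverse Problems, **18** (2002), 191-207.

[14] Ng. T. T. Thuy, *Convergence rates of the Tikhonov regularization for ill-posed mixed variational inequalities with inverse-strongly monotone perturbations*, Nonlinear Funct. Anal. Appl., **15** No. 3 (2010), 467-479.

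[15] Ng. T. T. Thuy, *Regularization of ill-posed mixed variational inequalities with non-monotone perturbations*, J. Inequal. Appl., **2011**:25 (2011).
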